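\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xml}{\widehat{x}_{\mathrm{ML}}}

\title{A short proof of the recovery thresholds\\ for hidden nearest neighbor graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small-world networks and genome scaffolding both lead to the problem of finding a
$2k$-nearest neighbor (NN) graph hidden in a randomly weighted complete graph on $n$
vertices. Ding, Wu, Xu and Yang determined the thresholds for exact and almost exact
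recovery in this model. The hard part of their proof is to count the $2k$-NN graphs at a
given distance from the hidden one, which they do by rebuilding the underlying cyclic order.
We give a short, self-contained proof of both thresholds. For exact recovery, the
reconstruction is replaced by a two-term recurrence, which uses only that a $2k$-NN graph
with $k\ge2$ is regular and connected and has connected neighborhoods. For almost exact
recovery, a spanning forest count is enough. Both theorems come out slightly stronger: the
term $17\log k$ in the condition for exact recovery becomes $8\log k$, and the almost exact
recovery threshold holds for all $k=n^{o(1)}$.
\end{abstract}

\section{Introduction}

In the small-world network of Watts and Strogatz \cite{WS}, the vertices sit on a ring,
strong ties join vertices that are close on the ring, and weak ties are placed at random.
An observer who does not know the ring would like to tell the two kinds of ties apart.
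Genome scaffolding poses a similar task: fragments must be put in order using noisy link
counts, which tend to be higher for nearby fragments \cite{BDT}. Ding, Wu, Xu and Yang
\cite{DWXY} proposed one model for both problems.

We identify a graph on $[n]$ with its edge set. For a permutation $\sigma$ of $[n]$, the
\emph{$2k$-NN graph} $x(\sigma)$ joins $\sigma(i)$ to
$\sigma(i\pm1),\dots,\sigma(i\pm k)$, with indices modulo $n$. Let $\calX$ be the set of
these graphs. We assume $n>2k$, since otherwise $\calX$ contains only the complete graph.
Every $x\in\calX$ is then $2k$-regular and has $kn$ edges. The parameter $k$ may depend
on $n$.

\begin{definition}[Hidden $2k$-NN graph model]
A graph $x^*\in\calX$ is unknown. We observe independent weights $w=(w_e)$ on the edges of
the complete graph, with $w_e\sim P_n$ for $e\in x^*$ and $w_e\sim Q_n$ for $e\notin x^*$.
As in \cite{DWXY}, the density $dP_n/dQ_n$ is assumed to exist.
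\end{definition}

\begin{definition}[Exact and almost exact recovery]
Let $d(x,x')=|x\setminus x'|+|x'\setminus x|$. An estimator $\widehat x=\widehat x(w)$,
which may be any graph on $[n]$, achieves \emph{exact recovery} if
$\max_{x^*}\PP\{\widehat x\ne x^*\}\to0$. It achieves \emph{almost exact recovery} if
$\max_{x^*}\EE\, d(\widehat x,x^*)=o(kn)$.
\end{definition}

The two thresholds are expressed through the R\'enyi divergence of order $1/2$ and the
Kullback--Leibler divergence,
\[
\alpha_n=-2\log\int\sqrt{dP_n\,dQ_n},\qquad
D_n=D(P_n\|Q_n)=\int\log\frac{dP_n}{dQ_n}\,dP_n .
\]
Under regularity assumptions recalled below, \cite{DWXY} locates the exact recovery
threshold at $\alpha_n\sim\frac12\log n$ for $2\le k\le n^{o(1)}$, and the almost exact
recovery threshold at $D_n\sim\frac1k\log n$ for $k\log k=o(\log n)$. We reprove both
results, with their converses, as Theorems~\ref{thm:exact} and~\ref{thm:almost}.

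The proofs in \cite{DWXY} count the graphs $x\in\calX$ that miss $\Delta$ edges of $x^*$,
by choosing first the deleted edges and then the inserted ones. The second step
\cite[Lemma~4]{DWXY} is the longest. It orders an initial neighborhood using the sizes of
neighborhood intersections, and then extends the permutation vertex by vertex, through
four cases that depend on running degree counts.

We keep the two steps, but we do not reconstruct the permutation. The missing edges can
always be inserted so that each move completes a triangle at a prescribed vertex. A move
either inserts one edge, in $O(k^2)$ ways, or two edges, in $O(k\Delta)$ ways. This gives
the factor $\Delta^{\Delta/2}$ that exact recovery needs (Lemma~\ref{lmm:complete}). The
same triangle, together with a dominating set in place of the tree enumeration of
\cite[Lemma~3]{DWXY}, handles the deleted edges (Lemma~\ref{lmm:red}). The finer factor
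$\Delta^{\Delta/k}$ obtained in \cite{DWXY} matters only for almost exact recovery. There
a loss of $k^{O(n)}$ is harmless, and a direct count suffices (Lemma~\ref{lmm:forest}).

Several ingredients come from earlier work. The union bounds, the use of adjacent swaps
for the lower bound, and the fact that every deleted edge lies near another one are due to
\cite{DWXY}, which builds on the case $k=1$ treated in \cite{BDT}. The principle that an
edge closing a triangle is cheap to specify was used by van der Hoorn, Lippner and Mossel
\cite{HLM} to count regular graphs with many triangles. The bound on dominating sets is
Ore's \cite{Ore}. Placing a subgraph on a cycle one component at a time, as in
Lemma~\ref{lmm:forest}, is standard in the study of powers of Hamilton cycles
\cite{KNP,BF}; Zhukovskii \cite[Claim~3.1]{Zhu} gives refined extension counts for regular
graphs of fixed degree. Recently, Hou and Liu \cite{HL} extended the almost exact recovery
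threshold to general sparse families of graphs, under a different assumption on the
weights. For $2k$-NN graphs their sparsity condition requires $k=o(\log n)$, and their
theorem does not address exact recovery.

\section{Exact recovery}\label{sec:exact}

For a set $E$ of edges let $L(E)=\sum_{e\in E}\log\frac{dP_n}{dQ_n}(w_e)$. The likelihood
of $x$ is proportional to $e^{L(x)}$, so the maximum likelihood estimator (MLE) is
\[
\xml\in\operatorname*{argmax}_{x\in\calX}L(x),
\]
with ties broken arbitrarily. Let $X$ and $Y$ have the laws of $\log\frac{dP_n}{dQ_n}$
under $P_n$ and $Q_n$, respectively. The converse uses the following hypothesis.

\begin{assumption}[{\cite[Assumption~1]{DWXY}}]\label{ass:exact}
\[
\sup_{\tau\in\mathbb R}\big(\log\PP\{Y\ge\tau\}+\log\PP\{X\le\tau\}\big)
\ge-(1+o(1))\alpha_n+o(\log n).
\]
\end{assumption}

\begin{theorem}[Exact recovery]\label{thm:exact}
Let $k\ge2$.
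\begin{itemize}
\item The MLE achieves exact recovery whenever
\begin{equation}\label{eq:suff}
\alpha_n-\tfrac12(\log n+8\log k)\to\infty,
\end{equation}
and hence whenever $k=n^{o(1)}$ and $\liminf 2\alpha_n/\log n>1$.
\item Under Assumption~\ref{ass:exact} and for $k<n/12$, exact recovery by any estimator
requires $\liminf 2\alpha_n/\log n\ge1$.
\end{itemize}
\end{theorem}

This is \cite[Theorem~1]{DWXY} with $8$ in place of $17$.

\subsection{Correctness of the MLE for exact recovery}

Following \cite{DWXY}, we describe $x\in\calX$ by its \emph{difference graph}, in which the
edges of $x^*\setminus x$ are \emph{red} and the edges of $x\setminus x^*$ are \emph{blue}.
Since $x$ and $x^*$ are $2k$-regular, each vertex meets as many red edges as blue ones.
Let $\calX_\Delta$ be the set of $x\in\calX$ with exactly $\Delta$ red edges, and so with
exactly $\Delta$ blue edges. The next lemma is proved in Section~\ref{sec:counting}.

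\begin{lemma}\label{lmm:count}
For $k\ge2$ and $\Delta\ge1$, we have
$|\calX_\Delta|\le(150k^4)^\Delta\, n^{\lfloor\Delta/2\rfloor}$.
\end{lemma}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:exact}]
For $x\in\calX_\Delta$, Markov's inequality and independence give
\[
\PP\{L(x)\ge L(x^*)\}\le\EE\, e^{(L(x\setminus x^*)-L(x^*\setminus x))/2}
=\big(\EE e^{Y/2}\,\EE e^{-X/2}\big)^\Delta=e^{-\alpha_n\Delta}.
\]
By Lemma~\ref{lmm:count},
$\PP\{\xml\ne x^*\}\le\sum_{\Delta\ge1}(150k^4\sqrt n\,e^{-\alpha_n})^\Delta$, which tends
to zero under \eqref{eq:suff}.
\end{proof}

\subsection{Lower bound for exact recovery}

Let $F$ be the event that $L(x)\ge L(x^*)$ for some $x\in\calX\setminus\{x^*\}$. By
symmetry, $\PP(F)$ does not depend on $x^*$. If $x^*$ is uniform on $\calX$, every
estimator errs with probability at least $\PP(F)/2$. Indeed, given $w$, the error
probability is at least $1-\pi$, where $\pi$ is the largest posterior probability. If the
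maximizer is unique then $1-\pi=\PP(F\mid w)$, and otherwise $1-\pi\ge1/2$. Exact recovery
therefore forces $\PP(F)\to0$.

Take $x^*=x(\mathrm{id})$. Swapping the vertices $i$ and $i+1$ on the ring gives a
difference graph with
\[
\text{red edges }\{i-k,i\},\ \{i+1,i+k+1\}
\qquad\text{and}\qquad
\text{blue edges }\{i-k,i+1\},\ \{i,i+k+1\}.
\]
As $n>12k$, every edge occurs in at most two of these $n$ difference graphs. Each of them
thus shares an edge with at most four others, and we can greedily select at least $n/5$
that are pairwise edge-disjoint. The selected swaps satisfy $L(x)\ge L(x^*)$ independently,
each with the same probability $p$. By Assumption~\ref{ass:exact},
\[
p\ge\sup_\tau\big(\PP\{Y\ge\tau\}\,\PP\{X\le\tau\}\big)^2
\ge e^{-(2+o(1))\alpha_n+o(\log n)}.
\]
Since $1-\PP(F)\le e^{-np/5}$, exact recovery forces $np\to0$. This gives
$\liminf2\alpha_n/\log n\ge1$. \qed

\subsection{Counting difference graphs by triangles}\label{sec:counting}

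Throughout this subsection $k\ge2$. Both steps of the count rest on one observation.

\begin{lemma}\label{lmm:triangle}
Let $y\subseteq x\in\calX$, and let $v$ be a vertex with $0<\deg_y(v)<2k$. Then $x$
contains a triangle $vab$ with $va\in y$ and $vb\notin y$.
\end{lemma}

\begin{proof}
Write $x=x(\sigma)$ and $v=\sigma(i)$. Since $k\ge2$, the neighbors
$\sigma(i-k),\dots,\sigma(i-1)$, $\sigma(i+1),\dots,\sigma(i+k)$ of $v$ form a path in $x$.
Some of them are joined to $v$ in $y$ and some are not, so the path has an edge $ab$ with
one end of each kind.
\end{proof}

We first count the sets of red edges.

\begin{lemma}\label{lmm:red}
Let $\Delta\ge1$ and $m=\lfloor\Delta/2\rfloor$. As $x$ ranges over $\calX_\Delta$, the set
$x^*\setminus x$ takes at most $(30k^2)^\Delta(n/\Delta)^m$ values.
\end{lemma}

\begin{proof}
Say that two edges of $x^*$ are \emph{near} each other if an end of one is within two steps
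in $x^*$ of an end of the other. At most $5k+1$ vertices are within two steps of a given
edge, so at most $2k(5k+1)\le11k^2$ edges are near it.

We claim that every red edge $vv'$ is near another red edge. This is clear if $v$ meets a
second red edge. Otherwise $v$ has degree $2k-1$ in $y=x\cap x^*$, and
Lemma~\ref{lmm:triangle} gives a triangle $vab$ in $x$ with $va\in x^*$ and $vb$ blue. Put
$u=a$ if $ab$ is blue, and $u=b$ if $ab\in x^*$. Then $u$ is within two steps of $v$ in
$x^*$, and it meets a blue edge, hence also a red one. That red edge is not $vv'$, because
$uv\in x$ implies $u\notin\{v,v'\}$. This proves the claim. In particular, we may assume
$\Delta\ge2$, so that $2m\le\Delta\le3m$.

Take a maximal set $I$ of red edges, no two of which are near each other. Every red edge
outside $I$ is near one in $I$, by maximality. Every edge in $I$ is near a red edge outside
$I$, by the claim. Enlarging the smaller of these two classes if necessary, we obtain $m$
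red edges such that each of the other $\Delta-m$ is near one of them. By
$\binom rs\le(er/s)^s$, the number of red sets is at most
\[
\binom{kn}{m}\binom{11k^2m}{\Delta-m}
\le\Big(\frac{3ekn}{\Delta}\Big)^m(11ek^2)^{\Delta-m}
\le(30k^2)^\Delta\Big(\frac n\Delta\Big)^m.\qedhere
\]
\end{proof}

Once the red edges are deleted, it remains to complete $x\cap x^*$ to a member of $\calX$.
The hidden graph plays no role in this step.

\begin{lemma}\label{lmm:complete}
Let $0\le t<kn$. A graph with $kn-t$ edges is contained in at most
$B(t)=(5k^2)^t\,t^{\lfloor t/2\rfloor}$ members of $\calX$, where $B(0)=1$.
\end{lemma}

\begin{proof}
Let $N(t)$ be the largest number of members of $\calX$ that contain one graph with $kn-t$
edges. Thus $N(0)=1$, and we set $N(-1)=0$. Let $t\ge1$, and let $y$ attain the maximum.
All degrees of $y$ are at most $2k$, and at most $2t$ of them are less than $2k$. Since $y$
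is a nonempty proper subset of the edges of a connected $2k$-regular graph, some vertex $v$
has $0<\deg_y(v)<2k$. Fix such a $v$.

By Lemma~\ref{lmm:triangle}, every $x\in\calX$ containing $y$ has a triangle $vab$ with
$va\in y$ and $vb\notin y$. There are at most $2k$ choices for $a$.
\begin{itemize}
\item If $ab\in y$, there are at most $2k$ choices for $b$, and $x\supseteq y\cup\{vb\}$.
\item If $ab\notin y$, there are at most $2t$ choices for $b$, as $\deg_y(b)<2k$, and
$x\supseteq y\cup\{vb,ab\}$.
\end{itemize}
Hence
\[
N(t)\le4k^2\,N(t-1)+4kt\,N(t-2).
\]
We have $B(t)\ge5k^2B(t-1)$, and $B(t)\ge25k^4t\,B(t-2)$ for $t\ge2$. By induction,
$N(t)\le(\frac45+\frac4{25})B(t)\le B(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lmm:count}]
Let $m=\lfloor\Delta/2\rfloor$. If $\Delta\ge kn$, then $m\ge n$ and
$|\calX_\Delta|\le n!\le n^m$. Otherwise, choose the red edges by Lemma~\ref{lmm:red} and
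apply Lemma~\ref{lmm:complete} to the remaining $kn-\Delta$ edges of $x^*$:
\[
|\calX_\Delta|\le(30k^2)^\Delta(n/\Delta)^m\cdot(5k^2)^\Delta\Delta^m
=(150k^4)^\Delta n^m.\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:exact} is now complete.

\section{Almost exact recovery}\label{sec:almost}

Let $E_P(\tau)=\sup_{\lambda\in\mathbb R}\{\lambda\tau-\log\EE e^{\lambda X}\}$ be the rate
function of $X$. The sufficient condition uses the following hypothesis, in which
$D_n=\EE X$ is understood to be finite.

\begin{assumption}[{\cite[Assumption~2]{DWXY}}]\label{ass:almost}
For some constant $c>0$, the bound $E_P((1-\eta)D_n)\ge c\eta^2D_n$ holds for every
$\eta\in[0,1]$.
\end{assumption}

\begin{theorem}[Almost exact recovery]\label{thm:almost}
Let $1\le k\le n^{o(1)}$.
\begin{itemize}
\item Under Assumption~\ref{ass:almost}, the MLE achieves almost exact recovery whenever
$\liminf kD_n/\log n>1$.
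\item Almost exact recovery by any estimator requires $\liminf kD_n/\log n\ge1$.
\end{itemize}
\end{theorem}

This contains \cite[Theorem~2]{DWXY}, whose two parts assume $k\log k=o(\log n)$ and
$k=O(\log n)$, respectively. Both parts follow from one count, which is independent of
Section~\ref{sec:counting}. Put $M=(5k^2)^n\,n^k$, and note that $M=n^{o(n)}$ when
$k=n^{o(1)}$.

\begin{lemma}\label{lmm:forest}
Let $k\ge1$ and fix $x^*\in\calX$. As $x$ ranges over $\calX$, the red set $x^*\setminus x$
takes at most $M$ values. For every $\ell\ge0$, at most $Mn^{\ell/k}$ permutations $\sigma$
satisfy $|x^*\setminus x(\sigma)|\le\ell$.
\end{lemma}

\begin{proof}
Assume $x^*=x(\mathrm{id})$, and call $\sigma^{-1}(v)$ the position of $v$. In every
component of $y=x(\sigma)\cap x^*$, including isolated vertices, choose a spanning tree
rooted at the smallest vertex. For each vertex, record either that it is a root, or its
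parent ($2k$ choices) and its position relative to the parent modulo $n$ ($2k$ choices).
There are at most $(4k^2+1)^n\le(5k^2)^n$ records.

An edge of $x^*$ lies in $y$ exactly when its ends are in the same tree and their positions
are at cyclic distance at most $k$. The record therefore determines $y$, which proves the
first assertion.

The record and the positions of the roots determine $\sigma$. A root $v>k$ is the larger
end of $k$ red edges, namely those joining it to $v-1,\dots,v-k$. So if there are at most
$\ell$ red edges, there are at most $k+\ell/k$ roots. This proves the second assertion.
\end{proof}

\subsection{Correctness of the MLE for almost exact recovery}

Choose $\eta\in(0,1)$ such that $\tau=(1-\eta)D_n$ satisfies $k\tau\ge(1+\eta)\log n$ for
all large $n$. For $x\in\calX_\ell$ we have
\[
\PP\{L(x^*\setminus x)\le\ell\tau\}\le e^{-\ell E_P(\tau)}\le n^{-c\eta^2\ell/k},
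\qquad
\PP\{L(x\setminus x^*)\ge\ell\tau\}\le e^{-\ell\tau}\le n^{-(1+\eta)\ell/k}.
\]
The first estimate is the Chernoff bound, valid since $\tau\le\EE X$, followed by
Assumption~\ref{ass:almost} and $kD_n\ge\log n$. The second is Markov's inequality with
$\EE e^Y\le1$.

If $L(x)\ge L(x^*)$, one of these two events occurs, and the first depends on $x$ only
through its red set. For fixed $\epsilon>0$, Lemma~\ref{lmm:forest} and the union bound
therefore give
\[
\PP\{d(\xml,x^*)\ge2\epsilon kn\}
\le\sum_{\epsilon kn\le\ell\le kn}M\big(n^{-c\eta^2\ell/k}+n^{-\eta\ell/k}\big)
\le knM\big(n^{-c\eta^2\epsilon n}+n^{-\eta\epsilon n}\big).
\]
The right side tends to zero because $M=n^{o(n)}$. Since $d(\xml,x^*)\le2kn$ and $\epsilon$
is arbitrary, $\EE\,d(\xml,x^*)=o(kn)$. \qed

\subsection{Lower bound for almost exact recovery}

We use the distance-based form of Fano's argument, as in \cite{HL}. Let $\widehat x$
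achieve almost exact recovery. Replacing it by a closest member of $\calX$ at most doubles
its error, so we may assume $\widehat x\in\calX$.

Let $x^*=x(\sigma)$ with $\sigma$ uniform, and let $\PP$ be the joint law of $(\sigma,w)$.
Let $\QQ$ be the law under which $\sigma$ is uniform and the weights are i.i.d.\ from
$Q_n$, independently of $\sigma$. Then $D(\PP\|\QQ)=knD_n$. Fix $\epsilon\in(0,1)$ and let
$A=\{d(\widehat x,x^*)\le2\epsilon kn\}$. By Markov's inequality, $\PP(A)\to1$. Under $\QQ$
the estimator is independent of $\sigma$, so Lemma~\ref{lmm:forest}, with $\widehat x$ as
the fixed graph, gives $\QQ(A)\le Mn^{\epsilon n}/n!$. The data processing inequality for
the indicator of $A$ now yields
\[
knD_n\ge\PP(A)\log\frac1{\QQ(A)}-\log2\ge(1-\epsilon-o(1))\,n\log n .
\]
As $\epsilon$ is arbitrary, $\liminf kD_n/\log n\ge1$. \qed

\section{Discussion}

The argument of Section~\ref{sec:counting} uses little about the ring. Let $H$ be a
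connected $r$-regular graph on $n$ vertices, with $r\ge4$, in which every neighborhood
induces a connected subgraph. The triangular lattice on a torus is an example. Take $\calX$
to be the set of copies of $H$ on $[n]$. Lemmas~\ref{lmm:triangle} and~\ref{lmm:complete}
then hold with $r/2$ in place of $k$. In the proof of Lemma~\ref{lmm:red}, at most
$2r(1+r^2)$ edges are near a given edge. Hence
$|\calX_\Delta|\le(Cr^5)^\Delta n^{\lfloor\Delta/2\rfloor}$ for an absolute constant $C$,
and the MLE recovers a hidden copy of $H$ exactly whenever
$\alpha_n-\frac12\log n-5\log r\to\infty$. We do not claim that this condition is sharp for
general $H$, since the lower bound relies on swaps that change only four edges.

Two questions from \cite{DWXY} are not addressed here: the sharp thresholds when $k$ grows
polynomially in $n$, and whether the thresholds for $k\ge2$ can be attained in polynomial
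time for general weight distributions.

\end{document}
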